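\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}

\title{Learning the Immune-Defectives Graph with an Order-Optimal Number of Group Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Immune-Defectives Graph (IDG) model of Ganesan, Jaggi and Saligrama describes a joint search for pathogens and for the compounds that block them. Among $n$ items there are $d$ defectives and $r$ inhibitors, and each inhibitor blocks an unknown set of defectives. Both sets and all the associations must be found by group tests, with polynomially small error probability. The known upper and lower bounds differ by factors as large as $\log n$, for both non-adaptive and two-stage pooling designs. We close both gaps for all $r+d\le n^{\theta}$, where $\theta<1$ is fixed. The optimal number of non-adaptive tests is $\Theta((r+d)^2\log n)$. The optimal number of tests in two stages is $\Theta(rd+\min\{rd,(r+d)^{3/2}\}\log n)$, which improves both the known upper bound $O(rd\log n)$ and the known lower bound. We also give a nine-stage design that meets the counting bound $\Theta(rd+(r+d)\log n)$, and we prove that three stages cannot do so in general. A design with $T$ tests is decoded in time $O(nT)$.
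\end{abstract}

\section{Introduction}\label{sec1}
A screening library may contain pathogenic proteins together with compounds that suppress them. A compound that works against one protein can be useless against another, so one wants to know which compound acts on which protein. Ganesan, Jaggi and Saligrama \cite{GJS} formulated this as a group testing problem, the Immune-Defectives Graph (IDG) model. Proteins that cause disease are \emph{defectives}, compounds that suppress them are \emph{inhibitors}, and everything else is \emph{normal}. A pool tests positive when it holds a defective that no item of the pool inhibits. If every inhibitor acts on every defective, one recovers the $1$-inhibitor model of Farach et al.\ \cite{FKKM}.

Tests are carried out in stages, and the pools of a stage can depend only on the outcomes of earlier stages. A design with a single stage is called non-adaptive. Since each stage takes laboratory time, the basic question is how many tests are needed when few stages are allowed. The designs of \cite{GJS} use $O((r+d)^2\log n)$ tests in one stage and $O(rd\log n)$ tests in two. The lower bounds given there can be smaller by a factor of $\log n$. This paper finds the correct order for one stage, for two stages, and for any number of stages from nine on.

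\begin{example}\label{eg1}
Let $r=d=\lfloor\log n\rfloor$. For two or more stages, \cite{GJS} places the optimal number of tests between $\Omega(\log^2n)$ and $O(\log^3n)$. We show that it is $\Theta(\log^3n)$ for one stage, $\Theta(\log^{5/2}n)$ for two, $\Omega(\log^{9/4}n/\sqrt{\log\log n})$ for three, and $\Theta(\log^2n)$ for nine.
\end{example}

{\it Notations:} We write $\log$ for the binary logarithm, $H(\cdot)$ for entropy in bits, and $h$ for the binary entropy function. A $\mathcal B(p)$ subset of a set contains each element independently with probability $p$. Different random pools are drawn independently.

\section{The IDG Model}\label{sec2}
The population is $\cW=\{0,\dots,n-1\}$. Let $r,d\ge1$ and put $K=r+d$.

\begin{definition}
An \emph{association graph} $G$ consists of a set $\cD\subseteq\cW$ of $d$ defectives and, for each $u\in\cD$, a possibly empty set $\cI(u)\subseteq\cW\setminus\cD$ of associated inhibitors. The union $\cI$ of the sets $\cI(u)$ has $r$ elements. A defective $u$ is \emph{active} in a pool $P$ if $u\in P$ and $P\cap\cI(u)=\emptyset$. The test on $P$ is positive iff some defective is active in $P$.
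\end{definition}

A $k$-stage design with $T$ tests knows $n,r,d$ and may be randomized. Whatever the outcomes, it performs at most $T$ tests in at most $k$ stages and declares a graph $\hat G$. We use the error metric of \cite{GJS}:
\begin{align}\label{metric}
\max_G\ \Pr\{\hat G\ne G\}\le n^{-\delta}
\end{align}
for a fixed $\delta>0$. (A constant factor on the right, which \cite{GJS} allows, is absorbed by changing $\delta$.) Throughout, $K\le n^\theta$ for a fixed $\theta\in(0,1)$, and $n$ is sufficiently large in terms of $\delta$ and $\theta$. Implied constants depend only on $\delta$ and $\theta$.

As in \cite{GJS}, the model with no side information is called IDG-NSI. In the model with side information, IDG-WSI, the design also knows a bound $I_{\max}$ on all the $|\cI(u)|$, where $I_{\max}\le r\le dI_{\max}$. Let $T_k$ be the least number of tests of a $k$-stage design that satisfies (\ref{metric}) in the IDG-NSI model. Our contributions are as follows; see also Table \ref{tab}.

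\begin{itemize}
\item $T_1=\Theta(K^2\log n)$. The upper bound is \cite[Theorem 1]{GJS}, and the lower bound is new (Theorem \ref{thm-LB}).
\item $T_2=\Theta(rd+\min\{rd,K^{3/2}\}\log n)$. Both bounds are new (Theorems \ref{thm-two} and \ref{thm-LB}). For $r=d\ge\log^2n$, for instance, the design saves a factor of order $\log n$ over that of \cite{GJS} with no extra stage.
\item $T_k=\Theta(rd+K\log n)$ for every $k\ge9$ (Theorem \ref{thm-nine}). This is false in general for $k\le3$ (Theorem \ref{thm-LB} and Example \ref{eg1}).
\item For the IDG-WSI model, we find the optimal order for fully adaptive designs and, when $r\le I_{\max}(1+\lfloor d/2\rfloor)$, for non-adaptive designs (Theorem \ref{thm-WSI}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Orders of the number of tests in the IDG-NSI model, with $K=r+d$ and $\mu=\min\{r,d\}$.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
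\begin{tabular}{|c|c|c|c|}
\hline
Stages & Lower bound in \cite{GJS} & Upper bound in \cite{GJS} & This paper\\
\hline
$1$ & $K\log n+rd+\frac{r^2}{\log r}\log n+d^2$ & $K^2\log n$ & $\Theta(K^2\log n)$\\
$2$ & $rd+K\log n$ & $rd\log n$ & $\Theta(rd+\min\{rd,K^{3/2}\}\log n)$\\
$3$ & $rd+K\log n$ & $rd\log n$ & $\Omega(\mu^{5/4}\log n/\sqrt{\log\mu})$\\
$\ge9$ & $rd+K\log n$ & $rd\log n$ & $\Theta(rd+K\log n)$\\
\hline
\end{tabular}
\end{table}

\subsection{Prior Works}
We know of no improvement of the bounds of \cite{GJS} for the IDG model. For the $1$-inhibitor model, zero-error designs and bounds appear in \cite{DB,CCF}, designs with fast decoding in \cite{BKKE}, and small-error non-adaptive designs in \cite{GEJS}. That model has no association pattern to learn. More general inhibitor mechanisms are treated in \cite{BKCE,MF}, where the aim is to classify the items or to find the defectives.

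Several of our tools are borrowed. The rule that finds the defectives is a variant of the threshold rule of \cite{GEJS,GJS}. The procedure \textsc{Clear} is the COMP decoder \cite{CCJS} with an acceptance check added. Greedy covering of unexplained tests is the idea of the SCOMP decoder \cite{ABJ}, and Haussler \cite{Hau} combined greedy covering with a union bound over small hypotheses. Random merging of variables is standard in learning from membership queries; see, e.g., \cite{BH}. Lower bounds based on items that no test can see are familiar in classical group testing \cite{Ald,BPS}. Lemma \ref{lem-ent} is an entropy form of the counting argument for approximate membership testers \cite{CFGMW}. The new steps are to share the cost of finding an inhibitor among all its defectives while bounding what each defective still lacks, and to keep inhibitors hidden across adaptive stages.

\section{Pooling Designs and Decoding Algorithms}\label{sec3}
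We describe the designs for the IDG-NSI model and then analyze them. Put
\[
L=(\delta+4)\ln n,\qquad p_0=\frac1{12K},\qquad \gamma=\sqrt{\min\{r,d,L\}}.
\]
A design declares an error if one of its steps cannot be carried out, or if it is about to exceed the number of tests established in the analysis.

{\it Identifying the defectives:} Test $N_0=\lceil144KL\rceil$ pools, each a $\mathcal B(p_0)$ subset of $\cW$. Declare an item defective if it lies in at least $N_0p_0/4$ positive pools.

If $u\in\cD$ and $P\cap\cD=\emptyset$, the test on $\{u\}\cup P$ reveals whether $P$ meets $\cI(u)$. We shall use such tests both on items and on buckets of items, so we give them an abstract form.

\begin{definition}
Let $m\ge1$ be an integer and let $\ell\ge1$. An \emph{$(m,\ell)$-instance} consists of a known set $V$ with $|V|\le me^\ell$ and unknown sets $J_u\subseteq V$, $u\in\cD$, whose union $J$ has at most $m$ elements. A \emph{query} $(u,P)$, with $P\subseteq V$, \emph{hits} if $P\cap J_u\ne\emptyset$ and \emph{misses} otherwise. It is \emph{unexplained} by a set $A\subseteq V$ if it hits and $P\cap A=\emptyset$.
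\end{definition}

The following three procedures act on an $(m,\ell)$-instance.

\smallskip
\noindent\textsc{Sieve}$(p,N)$, for $p\le1/(12m)$. Make two batches of queries. Each batch has $N$ queries for every $u\in\cD$, with $\mathcal B(p)$ subsets of $V$ as pools. Start from $C=\emptyset$. While $|C|<2m$ and some query of the first batch is unexplained by $C$, add to $C$ an element lying in the largest number of such queries. Then let $U_u$ count the queries for $u$ in the second batch that are unexplained by $C$. For $\sigma>0$ define
\[
b_u(\sigma)=\left\lceil\frac{4(U_u+\sigma)}{\lambda}\right\rceil,\qquad\text{where }\lambda=Np .
\]

\noindent\textsc{Clear}$(u,b)$, given $C$ and an integer $b\ge1$. Make $\lceil8(b\ell+L)\rceil$ queries for $u$, with $\mathcal B(1/(2b))$ subsets of $V\setminus C$ as pools. Return the set $Z_u$ of elements of $V\setminus C$ that lie in no query that misses. The run is \emph{accepted} if at least $2b\ell$ queries miss.

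\smallskip
\noindent\textsc{Resolve}, for $\gamma\le\ell\le L$. This takes three stages.
\begin{enumerate}
\item Run \textsc{Sieve}$(1/(12m),\lceil12m\ell/\gamma\rceil)$.
\item For every $u$, query $(u,\{v\})$ for all $v\in C$, and run \textsc{Clear}$(u,b_u(L/\gamma))$.
\item For every $u$ whose run was not accepted, run \textsc{Clear}$(u,b_u(L))$.
\end{enumerate}
Return $\hat J_u=(J_u\cap C)\cup Z_u$, where $Z_u$ comes from the last run for $u$.

\smallskip
{\it Two-stage pooling design:} Let $N=\lceil12\sqrt K L\rceil$.
\begin{itemize}
\item {\it Stage 1.} Identify the defectives. At the same time, test $\lceil4(2N+L)/p_0\rceil$ further $\mathcal B(p_0)$ subsets of $\cW$. For each $u\in\cD$, take the first $2N$ of these further pools whose only defective is $u$. Use them as the queries of \textsc{Sieve}$(p_0,N)$ on the $(r,L)$-instance $V=\cW\setminus\cD$, $J_u=\cI(u)$.
\item {\it Stage 2.} For every $u$, query $(u,\{v\})$ for all $v\in C$, and run \textsc{Clear}$(u,b_u(L))$. Declare the inhibitors of $u$ to be $(\cI(u)\cap C)\cup Z_u$.
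\end{itemize}
If $rd\le K^{3/2}$, we omit the further pools, take $C=\emptyset$ and run \textsc{Clear}$(u,r)$ instead. This is essentially the design of \cite{GJS}.

\smallskip
{\it Nine-stage pooling design:}
\begin{itemize}
\item {\it Stage 1.} Identify the defectives.
\item {\it Stages 2--4.} Throw the other items independently and uniformly into $\lceil re^{L/\gamma}\rceil$ buckets. Let $V$ be the set of non-empty buckets, and let $J_u$ be the set of buckets that meet $\cI(u)$. This is a $(2r,L/\gamma)$-instance, in which a query is one test on $u$ and a union of buckets. Run \textsc{Resolve}.
\item {\it Stage 5.} Query $(u,\{B\})$ for all $u$ and all $B\in\hat J_u$. This determines every $J_u$.
\item {\it Stage 6.} For each bucket $B\in J$, choose $u$ with $B\in J_u$. For $j=1,\dots,\lceil\log n\rceil$, test $u$ with the items of $B$ whose $j$th binary digit is $1$. Read a negative outcome as the digit $1$ and a positive one as $0$. If these digits name an item of $B$, put it in a set $C_0$.
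\item {\it Stages 7--9.} Test $\{u,v\}$ for all $u\in\cD$ and $v\in C_0$. At the same time, run \textsc{Resolve} on $V=\cW\setminus(\cD\cup C_0)$ and $J_u=\cI(u)\setminus C_0$, with $(m,\ell)=(\lceil4r/\gamma\rceil,L)$. Declare the inhibitors of $u$ to be $(\cI(u)\cap C_0)\cup\hat J_u$.
\end{itemize}

\begin{remark}
An inhibitor with many associations explains many queries, so \textsc{Sieve} can find it even when no single defective has enough tests to do so. The number $b_u$ estimates from above how many inhibitors of $u$ remain. In this way \textsc{Resolve} saves a factor $\gamma$ over treating the defectives separately. The buckets save a second factor $\gamma$: the first call of \textsc{Resolve} has a reduced $\ell$, and the second has a reduced $m$.
\end{remark}

\begin{theorem}[Two-stage pooling design]\label{thm-two}
The two-stage design satisfies (\ref{metric}) with
\[
T=O\big(rd+\min\{rd,(r+d)^{3/2}\}\log n\big)
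\]
tests. Its decoding time is $O(nT)$.
\end{theorem}

\begin{theorem}[Nine-stage pooling design]\label{thm-nine}
The nine-stage design satisfies (\ref{metric}) with $T=O(rd+(r+d)\log n)$ tests. Its decoding time is $O(nT)$.
\end{theorem}

\subsection{Error Analysis of the Proposed Algorithms}
If $X$ is a sum of independent indicators, then $\E e^X\le e^{2\E X}$ and $\E e^{-X}\le e^{-\E X/2}$. Hence, for $s>0$,
\begin{align}\label{tail}
\Pr\{X\ge2\E X+s\}\le e^{-s},\qquad \Pr\{X\le\tfrac12\E X-s\}\le e^{-s}.
\end{align}
Suppose instead that $X$ is a sum of $t\ge\gamma^2$ indicators, each having probability at most $e^{-L/\gamma}$ conditionally on the preceding ones. Then $\E e^{XL/\gamma}\le2^t$. Since $tL/\gamma^2\ge\max\{t,L\}$,
\begin{align}\label{rare}
\Pr\{X>2t/\gamma\}\le e^{t-2tL/\gamma^2}\le e^{-L}.
\end{align}

\subsubsection{Identification of the Defectives}
A given defective lies in a given pool and makes it positive with probability at least $p_0(1-rp_0)\ge\frac{11}{12}p_0$. For any other item, the probability that it lies in the pool and the pool is positive is at most $p_0\cdot dp_0\le p_0/12$. Since $N_0p_0\ge12L$, (\ref{tail}) shows that the threshold $N_0p_0/4$ misclassifies a given item with probability at most $e^{-L}$. So $\cD$ is found except with probability $ne^{-L}$. All the other steps use fresh randomness, and we analyze them with the correct $\cD$.

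\subsubsection{The Three Procedures}
\begin{lemma}\label{lem-clear}
In \textsc{Clear}$(u,b)$ we always have $J_u\setminus C\subseteq Z_u$. If $|J_u\setminus C|\le b$, the run is accepted except with probability $e^{-L}$. Conditionally on the answers of an accepted run, the elements of $V\setminus(C\cup J_u)$ lie in $Z_u$ independently, each with probability at most $e^{-\ell}$.
\end{lemma}
\begin{IEEEproof}
The inclusion is immediate. If $|J_u\setminus C|\le b$, each query misses with probability at least $1/2$. The expected number of misses is then at least $4(b\ell+L)$, and (\ref{tail}) applies. The answers do not depend on the placement of elements outside $J_u$. Each such element avoids $2b\ell$ or more specified pools with probability at most $(1-\frac1{2b})^{2b\ell}\le e^{-\ell}$, independently of the others.
\end{IEEEproof}

\begin{lemma}\label{lem-sieve}
\textsc{Sieve} has the following properties.
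\begin{enumerate}
\item[(i)] Except with probability $3e^{-L}$, we have $\sum_uU_u\le73(6m\ell+L)$.
\item[(ii)] Fix $\sigma>0$. Conditionally on the first batch, the events $|J_u\setminus C|>b_u(\sigma)$, $u\in\cD$, are independent, and each has probability at most $e^{-\sigma}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Call a subset of $V$ \emph{small} if it has at most $2m$ elements. Let $A$ be small and put $\rho=|J_u\setminus A|$. A query for $u$ is unexplained by $A$ with probability $q=(1-p)^{|A|}(1-(1-p)^\rho)$. We have $q\ge p\rho(1-p)^{3m}$ and $3mp\le1/4$, so
\begin{align}\label{q}
p\rho/2\le q\le p\rho .
\end{align}
Given the first batch, the $U_u$ are therefore independent binomials with means between $\lambda|J_u\setminus C|/2$ and $\lambda|J_u\setminus C|$. If $|J_u\setminus C|>b_u(\sigma)$, then $U_u<\frac12\E U_u-\sigma$. Now (ii) follows from (\ref{tail}).

For (i), put $s=6m\ell+L$, and let $U(A)$ count the first-batch queries unexplained by $A$. The number of small sets is at most $e^{2m\ell}(1+e^{-\ell})^{|V|}\le e^{3m\ell}$. By (\ref{tail}), (\ref{q}) and a union bound, except with probability $e^{-L}$,
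\begin{align}\label{lowerU}
U(A)\ge\frac\lambda4\sum_u|J_u\setminus A|-s\quad\text{for all small }A.
\end{align}
For small sets $A$ and $F$ with $F\cap(A\cup J)=\emptyset$, let $Q(A,F)$ count the pairs formed by a first-batch query unexplained by $A$ and an element of $F$ in its pool. Given the placement of $A\cup J$, this count is binomial with mean $p|F|U(A)$. So, except with probability $e^{6m\ell-s}=e^{-L}$,
\begin{align}\label{upperQ}
Q(A,F)\le2p|F|U(A)+s\quad\text{for all such }A,F.
\end{align}

Assume (\ref{lowerU}) and (\ref{upperQ}). We claim that the final set $C$ has $U(C)\le8s$. Every unexplained query contains an element of $J$. Thus a greedy step that starts with $U$ unexplained queries explains at least $U/m$ of them. Let phase $i$ consist of the steps that start with $2^i<U\le2^{i+1}$. For a non-empty phase, let $A$ be the set chosen before it, and let $F$ be the set of elements outside $J$ chosen during it. Then
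\[
\frac{|F|2^i}{m}\le Q(A,F)\le2p|F|2^{i+1}+s\le\frac{|F|2^i}{3m}+s,
\]
so $|F|\le\frac32ms2^{-i}$. If $U(C)>8s$, then $2m$ steps were made, all in phases with $2^i>4s$. Summing over these phases, at most $3m/4$ of the chosen elements lie outside $J$. At most $m$ lie in $J$, which is a contradiction.

The claim and (\ref{lowerU}) give $\lambda\sum_u|J_u\setminus C|\le36s$. Applying (\ref{tail}) to the second batch, we get $\sum_uU_u\le72s+L\le73s$ except with probability $e^{-L}$.
\end{IEEEproof}

\begin{lemma}\label{lem-resolve}
\textsc{Resolve} returns sets $\hat J_u\supseteq J_u$. Except with probability $O(de^{-L})$, it makes $O(dm\ell/\gamma+dL)$ queries and $\sum_u|\hat J_u\setminus J_u|\le2dm+L$. If $\ell=L$ and $|V|\le n$, then $\hat J_u=J_u$ for all $u$, except with probability $O(dne^{-L})$.
\end{lemma}
\begin{IEEEproof}
By Lemmas \ref{lem-clear} and \ref{lem-sieve}, and by (\ref{rare}) with $t=d$, the following all hold except with probability $O(de^{-L})$:
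\begin{itemize}
\item $\sum_uU_u=O(m\ell+L)$;
\item $|J_u\setminus C|\le b_u(L)$ for all $u$;
\item $|J_u\setminus C|\le b_u(L/\gamma)$ for all but at most $2d/\gamma$ defectives $u$;
\item every run \textsc{Clear}$(u,b)$ with $|J_u\setminus C|\le b$ is accepted.
\end{itemize}
On this event the third stage has at most $2d/\gamma$ runs, and the last run for every $u$ is accepted. Since $\lambda\ge\ell/\gamma$, the parameters $b$ of all the runs add up to at most
\[
2d+\frac{4\gamma}{\ell}\Big(2\sum_uU_u+d\cdot\frac L\gamma+\frac{2d}\gamma\cdot L\Big).
\]
There are at most $2d$ runs, so they use $O(\gamma m\ell+\gamma L+dL)$ queries. This is $O(dm\ell/\gamma+dL)$, because $\gamma^2\le d$. \textsc{Sieve} and the singleton queries use $O(dm\ell/\gamma)$ queries, because $\ell\ge\gamma$.

The event above is determined by the pools of \textsc{Sieve} and by the answers. Condition on these. By Lemma \ref{lem-clear}, $\sum_u|\hat J_u\setminus J_u|$ is then a sum of independent indicators with mean at most $d|V|e^{-\ell}\le dm$. The bound $2dm+L$ follows from (\ref{tail}), and the last assertion follows from Markov's inequality.
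\end{IEEEproof}

\subsubsection{Number of Tests and Total Error Probability}
In both designs the failure probabilities add up to $O(n^2e^{-L})\le n^{-\delta}$. Each pool is scanned a bounded number of times during decoding, provided that \textsc{Sieve} keeps for every element a count of the unexplained queries containing it. This gives the decoding time $O(nT)$.

\begin{IEEEproof}[Proof of Theorem \ref{thm-two}]
If $rd\le K^{3/2}$, the design uses $O(rdL)$ tests and is correct by Lemma \ref{lem-clear}. Assume $rd>K^{3/2}$. Stage 1 uses $O(K^{3/2}L)$ tests. A pool has $u$ as its only defective with probability $p_0(1-p_0)^{d-1}\ge p_0/2$. By (\ref{tail}), every $u$ gets its $2N$ pools except with probability $de^{-L}$. Given the placement of the defectives, the restrictions of these pools to $V$ are independent $\mathcal B(p_0)$ subsets. So Lemma \ref{lem-sieve} applies, with $\lambda\ge L/\sqrt K$. Except with probability $(d+3)e^{-L}$, it gives $|\cI(u)\setminus C|\le b_u(L)$ for all $u$, and
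\[
\sum_ub_u(L)\le d+\frac{4\sqrt K}{L}\big(73(6r+1)L+dL\big)=O(K^{3/2}).
\]
Stage 2 then uses at most $2rd+O(K^{3/2}L)$ tests. By Lemma \ref{lem-clear} with $\ell=L$, we have $Z_u=\cI(u)\setminus C$ for all $u$, except with probability $d(n+1)e^{-L}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm-nine}]
Stage 1 uses $O(KL)$ tests. By Lemma \ref{lem-resolve}, except with probability $O(de^{-L})$, Stages 2--4 use $O(rdL/\gamma^2+dL)$ tests and Stage 5 uses at most $5rd+L$. Stage 6 uses at most $r\lceil\log n\rceil$ tests. It gives $|C_0|\le r$, and $C_0$ contains every inhibitor that is the only inhibitor in its bucket.

Throw the inhibitors into the buckets one at a time. Each lands with an earlier one with conditional probability at most $e^{-L/\gamma}$. By (\ref{rare}) with $t=r$, this happens at most $2r/\gamma$ times, except with probability $e^{-L}$. Hence $|\cI\setminus C_0|\le4r/\gamma$, and Stages 7--9 act on a valid $(\lceil4r/\gamma\rceil,L)$-instance. By Lemma \ref{lem-resolve}, except with probability $O(dne^{-L})$, they recover all the associations using $O(rd+rdL/\gamma^2+dL)$ tests. Finally, $rdL/\gamma^2=\max\{dL,rL,rd\}$.
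\end{IEEEproof}

\subsection{Adaptation for the IDG-WSI Model}\label{sec3B}
Both designs remain valid in the IDG-WSI model. If the number of stages is unrestricted, the side information can be used as follows. Identify the defectives, and then treat them one at a time. When $u$ is reached, split the inhibitors found so far into $I_{\max}$ blocks of size at most $\lceil r/I_{\max}\rceil$. All the other non-defective items form one more block. As long as a block meets $\cI(u)$, locate an element of the intersection by binary search and remove it from the block. A new inhibitor costs $O(\log n)$ tests, an old one costs $O(\log(2r/I_{\max}))$, and each block needs one final test. The total is
\begin{align}\label{wsi}
O\big(K\log n+dI_{\max}\log(2r/I_{\max})\big).
\end{align}

\section{Lower Bounds for Non-Adaptive and Adaptive Pooling Designs}\label{sec4}
We first recall the counting bound of \cite{GJS}. There are at least $\binom nK(2^d-1)^r$ association graphs, and a design with fixed random choices has at most $2^T$ possible outputs. Hence, for every $k$,
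\begin{align}\label{count}
T_k=\Omega(rd+K\log n).
\end{align}

To go further, we run the design on a random graph that has too few inhibitors. We then attach the missing inhibitors to one defective $u$, choosing them among the items that the design has not cleared for $u$. An entropy argument shows that there are many such items.

A pool is \emph{critical} for $u$ if $u$ is its only active defective. Each pool is critical for at most one defective. We designate as \emph{late} either the tests of the last stage or no tests at all, and call the other tests \emph{early}. A normal item is \emph{exposed} if it lies in an early pool that is critical for $u$. For a run of the design on a graph $G$ with a distinguished defective $u$, let $x$ be the number of exposed items, let $\nu$ be the number of late pools critical for $u$, and put
\[
\xi=\log\frac n{n-x},\qquad \eta=\frac{\min\{\delta,1-\theta\}}8.
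\]

\begin{lemma}\label{lem-hide}
Consider a design that satisfies (\ref{metric}), and let $1\le m\le r$. Let $G$ be a random graph with $d$ defectives and $r-m$ inhibitors, and let $u$ be a random defective of $G$. The random choices of the design can be fixed so that
\[
m\,\E\xi+\frac{\E\nu}m>\eta\log n .
\]
\end{lemma}
\begin{IEEEproof}
Let $R$ be a uniformly random $m$-set of normal items of $G$. Form $G_R$ by making the items of $R$ inhibitors of $u$ alone. Then $G_R$ has $r$ inhibitors. By averaging, fix the random choices of the design so that it errs on $G_R$ with probability at most $n^{-\delta}$.

Suppose that the asserted inequality fails. By Markov's inequality, $m\xi+\nu/m\le2\eta\log n$ with probability at least $1/2$. Fix such a pair $(G,u)$, and put $z=1-x/n=2^{-\xi}$ and $\kappa=K/n$. Then $z\ge n^{-2\eta}\ge2\kappa$, so $(1-z)(z-\kappa(1+z))\ge0$. This rearranges to $(z-\kappa)/(1-\kappa)\ge z^2$. There are $n-K+m$ normal items, so $R$ avoids the exposed ones with probability at least
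\[
\Big(1-\frac x{n-K}\Big)^m=\Big(\frac{z-\kappa}{1-\kappa}\Big)^m\ge z^{2m}\ge n^{-4\eta}.
\]

A pool has different outcomes under $G$ and $G_R$ only if it is critical for $u$ under $G$ and meets $R$. Suppose that $R$ avoids the exposed items. By induction on the stages, the runs on $G$ and $G_R$ have the same early outcomes and the same late pools. They can differ only in $\nu$ specified outcomes. So the design is correct for at most $2^\nu\le n^{2\eta m}$ such sets $R$. The total number of sets $R$ is at least $((n-K)/m)^m\ge(n^{8\eta}/2)^m$. The error probability is therefore at least $\frac12(n^{-4\eta}-2n^{-6\eta})>n^{-\delta}$, a contradiction.
\end{IEEEproof}

From now on the random choices are fixed as in Lemma \ref{lem-hide}. The next two lemmas bound $\E\xi$ from above.

\begin{lemma}\label{lem-ent}
Let $\Gamma$ and $Y$ be random variables, and let $S$ be a random set of $a\ge1$ items. Suppose that, given $\Gamma$, the set $S$ is uniform over the $a$-subsets of a set $V=V(\Gamma)$ that contains all the normal items. Suppose also that the early pools critical for $u$ are disjoint from $S$ and are determined by $(\Gamma,Y)$. Then $\E\xi\le H(Y|\Gamma)/a$.
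\end{lemma}
\begin{IEEEproof}
Let $X$ be the set of elements of $V$ that lie in those pools, so that $|X|\ge x$. Given $(\Gamma,Y)$, the number of possible values of $S$ is at most
\[
\binom{|V|-|X|}a\le\binom{|V|}a\Big(1-\frac{|X|}{|V|}\Big)^a\le\binom{|V|}a2^{-a\xi}.
\]
Hence $H(Y|\Gamma)\ge H(S|\Gamma)-H(S|\Gamma,Y)\ge a\,\E\xi$.
\end{IEEEproof}

\begin{lemma}\label{lem-pool}
Fix at most $T$ pools. Let $v$ be a uniformly random item, and let $S$ be a uniformly random $a$-set of the other items, where $a\ge1$. Let $Y_v$ record which of the pools containing $v$ are disjoint from $S$. Then $H(Y_v|v)\le3T/a$.
\end{lemma}
\begin{IEEEproof}
A pool of size at most one contributes no entropy. A pool of size $g\ge2$ contains $v$ with probability $g/n$. It is then disjoint from $S$ with probability at most $(1-\frac{g-1}{n-1})^a\le e^{-ag/(2n)}$. By the standard inequality $h(q)\le2\sqrt q$, it contributes at most $2(g/n)e^{-ag/(4n)}\le8/(ea)<3/a$.
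\end{IEEEproof}

\begin{theorem}\label{thm-LB}
In the IDG-NSI model,
\begin{align*}
T_1&=\Omega\big((r+d)^2\log n\big),\\
T_2&=\Omega\big(rd+\min\{rd,(r+d)^{3/2}\}\log n\big),\\
T_3&=\Omega\big(\mu^{5/4}\log n/\sqrt{\log\mu}\,\big)\quad\text{if }\mu=\min\{r,d\}\ge8.
\end{align*}
\end{theorem}
\begin{IEEEproof}
We may replace $(r,d)$ by any $(r',d')$ with $1\le r'\le r$ and $1\le d'\le d$. Indeed, add to the smaller problem $d-d'$ known defectives, and $r-r'$ known inhibitors that are associated with all $d$ defectives. A pool with a known inhibitor is negative, and any other pool with a known defective is positive. So a design for the larger problem can be simulated on the smaller one. The smaller problem has $n'=n-(r-r')-(d-d')\ge n/2$ items, and $r'+d'\le(n')^\theta$ still holds.

In each random graph below, the defectives and inhibitors are placed on distinct items uniformly at random.

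\smallskip
{\it The first lower bound.} By (\ref{count}), we may assume $K\ge4$. Take $m=1$ and no late tests. In $G$, let all $r-1$ inhibitors be associated with $u$ alone. Let $S$ consist of these inhibitors and the other $d-1$ defectives, so that $a=K-2$. A pool is critical for $u$ iff it contains $u$ and is disjoint from $S$. Lemmas \ref{lem-ent} and \ref{lem-pool}, with $\Gamma=u$ and $Y=Y_u$, give $\E\xi\le3T/(K-2)^2$. By Lemma \ref{lem-hide}, $T>\frac\eta3(K-2)^2\log n$.

\smallskip
{\it The second lower bound.} The term $rd$ comes from (\ref{count}). For the other term, decrease the smaller of $r$ and $d$, if necessary, to the integer part of the square root of the larger. It then suffices to prove $T=\Omega(rd\log n)$ when $r^2\le d$ or $d^2\le r$. The case $r=d=1$ is covered by (\ref{count}).

{\it Case 1:} $r^2\le d$ and $d\ge2$. Take $m=r$, so that $G$ has no inhibitors. Let $u$ be uniform in $\cD$, and let the second stage be late. Lemmas \ref{lem-ent} and \ref{lem-pool}, with $S=\cD\setminus\{u\}$, $\Gamma=u$ and $Y=Y_u$ for the first-stage pools, give $\E\xi\le3T/(d-1)^2\le12T/d^2$. The run on $G$ does not depend on which defective is distinguished, so $\E\nu\le T/d$. By Lemma \ref{lem-hide},
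\[
\eta\log n<\frac{12rT}{d^2}+\frac T{rd}\le\frac{13T}{rd}.
\]

{\it Case 2:} $d^2\le r$ and $r\ge2$. Take $m=1$ and no late tests. In $G$, let a set $S$ of $a=r-1$ inhibitors be associated with all the defectives $u_1,\dots,u_d$. Let $u$ be uniform among these, and put $\Gamma=(u_1,\dots,u_d,u)$. Define $Y_{u_1},\dots,Y_{u_d}$ as in Lemma \ref{lem-pool}, for the first-stage pools. Together with $\Gamma$, they determine the first-stage outcomes and hence the second-stage pools. Moreover,
\begin{align}\label{first}
H(Y_{u_1},\dots,Y_{u_d}|\Gamma)\le\sum_iH(Y_{u_i}|u_i)\le3dT/a .
\end{align}
Let $Y'$ list the outcomes of the second-stage pools whose only defective is $u$. The length of this list is determined by $\Gamma$ and the $Y_{u_i}$, and its expectation is at most $T/d$. So $Y'$ adds at most $T/d$ bits of conditional entropy. A pool is critical for $u$ iff it is positive and $u$ is its only defective. Thus Lemma \ref{lem-ent} applies to $Y=(Y_{u_1},\dots,Y_{u_d},Y')$. Since $a\ge r/2\ge d^2/2$, Lemma \ref{lem-hide} gives
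\[
\eta\log n<\E\xi\le\frac1a\Big(\frac{3dT}a+\frac Td\Big)\le\frac{14T}{rd}.
\]

\smallskip
{\it The third lower bound.} Put $w=\lfloor\sqrt{\mu/2}\rfloor\ge2$ and $m=\lceil\sqrt{w/\log w}\rceil\le w$. Reduce to $d=2w^2$ and $r=w^2+m$. Let $G$ consist of a set $F$ of $w^2$ defectives with no inhibitors, and of $w$ disjoint complete bipartite graphs, each with $w$ defectives and $w$ inhibitors. Let $u$ be uniform in $\cD\setminus F$, and put $S=\cI(u)$. Let $\Gamma$ specify $u$, the positions of all the defectives, and the positions of the inhibitors outside $S$, each with its component. The third stage is late, so $\E\nu\le T/w^2$.

For a first-stage pool, consider the event that it meets $S$, contains a defective of the component of $u$, and avoids $F$. Let the pool have size $g\ge2$; smaller pools cannot give this event. Take a union bound over the $w^2$ inhibitor-defective pairs of the component and use $2w^2\le n$. The event has probability at most
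\[
w^2\Big(\frac gn\Big)^2e^{-w^2(g-2)/n}\le e\,w^2\max_{t\ge0}t^2e^{-w^2t}=\frac4{ew^2}\le\frac2{w^2}.
\]
Its indicator and $\Gamma$ determine the outcome of the pool and whether it is critical for $u$. For each $l\le T$, consider also the event that the $l$th second-stage pool exists and is critical for $u$. This has probability at most $1/w^2$, since the run does not depend on the choice of $u$.

Let $Y$ list the indicators of all these events. Then $(\Gamma,Y)$ determines the early critical pools, and $H(Y|\Gamma)\le2Th(2/w^2)$. Lemma \ref{lem-ent} with $a=w$ gives $\E\xi=O(T\log w/w^3)$. By Lemma \ref{lem-hide},
\[
\log n=O\Big(\frac{mT\log w}{w^3}+\frac T{mw^2}\Big)=O\Big(\frac{T\sqrt{\log w}}{w^{5/2}}\Big).
\]
Since $w=\Theta(\sqrt\mu)$, this is the stated bound.
\end{IEEEproof}

\begin{remark}
In the $1$-inhibitor model, (\ref{first}) with $a=r$ bounds the entropy of the outcomes of a non-adaptive design, given the defectives, by $3dT/r$. Fano's inequality for $S$ then gives $T=\Omega(\frac{r^2}d\log n)$. For $d=o(r)$ this matches the upper bound of \cite{GEJS} and removes the gap of $\log\frac rd$ left there.
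\end{remark}

\begin{theorem}\label{thm-WSI}
In the IDG-WSI model the following hold.
\begin{enumerate}
\item[(i)] If $r\le I_{\max}(1+\lfloor d/2\rfloor)$, the bounds of Theorem \ref{thm-LB} hold with $I_{\max}$ in place of $r$. In particular, the optimal number of non-adaptive tests is $\Theta((I_{\max}+d)^2\log n)$.
\item[(ii)] For all $I_{\max}\le r\le dI_{\max}$, the optimal number of fully adaptive tests is $\Theta\big((r+d)\log n+dI_{\max}\log(2r/I_{\max})\big)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Start from an IDG-NSI problem with $I_{\max}$ inhibitors and $\lceil d/2\rceil$ defectives. Add $\lfloor d/2\rfloor$ known defectives, and distribute $r-I_{\max}$ known inhibitors among them, at most $I_{\max}$ to each. The result is an IDG-WSI problem. Each of its outcomes is the OR of an outcome of the original problem and a known bit, so Theorem \ref{thm-LB} applies. The upper bound $O((I_{\max}+d)^2\log n)$ is \cite[Theorem 1]{GJS}.

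(ii) The upper bound is (\ref{wsi}). Counting the positions of the defectives and inhibitors gives the lower bound $\Omega(K\log n)$. If $r>I_{\max}\lfloor d/2\rfloor$, then $dI_{\max}<3r$, and this already covers the second term. Otherwise, distribute all the inhibitors among $\lfloor d/2\rfloor$ defectives, at most $I_{\max}$ to each. Fix $I_{\max}$ disjoint blocks of $\lfloor r/I_{\max}\rfloor$ inhibitors, and let each remaining defective choose at most one inhibitor from each block. This gives $(\lfloor r/I_{\max}\rfloor+1)^{I_{\max}\lceil d/2\rceil}$ admissible graphs, and the counting bound yields the second term.
\end{IEEEproof}

\section{Conclusion}
Under the error metric (\ref{metric}), the number of tests needed to learn the IDG without side information is now known up to constant factors for one stage, for two stages, and for nine or more stages. The non-adaptive design of \cite{GJS} is order-optimal. Its two-stage design is order-optimal exactly when $\min\{r,d\}=O(\sqrt{r+d})$, and the design given here is order-optimal in every case.

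The following questions remain open.
\begin{enumerate}
\item The least number of stages that attains the counting bound for all $r$ and $d$ lies between four and nine. We have not determined it, nor the exact order of $T_3$.
\item Theorem \ref{thm-LB} uses the polynomial decay in (\ref{metric}) and the assumption $r+d\le n^\theta$. It makes no claim for slowly vanishing error probability or for denser populations.
\item In the IDG-WSI model, we have not found the non-adaptive optimum for $r$ close to $dI_{\max}$, or the two-stage optimum for general $I_{\max}$.
\end{enumerate}

\end{document}
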